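# A Short Proof of Convergence for Kernel Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batlle, Darcy, Hosseini and Owhadi approximate an operator $\mathcal G^\dagger$ between reproducing kernel Hilbert spaces (RKHSs) by $\chi\circ\bar f\circ\phi$, where $\phi$ measures the input, $\bar f$ interpolates the training data and $\chi$ reconstructs the output. Their main theorem says that this approximation converges uniformly on a ball as first the amount of data and then the resolution tend to infinity. They deduce it from error bounds that rest on Sobolev sampling inequalities. We give a direct proof that needs neither the bounds nor the inequalities. Kernel interpolation is an orthogonal projection, these projections converge strongly to the identity, and weak compactness of the ball makes the convergence uniform. The argument also gives convergence in the norm of the output RKHS, and it applies to general linear measurements.

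## 1. Introduction

The approximation of a nonlinear operator through finitely many measurements of its inputs and outputs goes back at least to Chen and Chen [5]. Many results in this area assert only that a good approximant exists. Batlle, Darcy, Hosseini and Owhadi [4] proved worst-case convergence for an approximant given by an explicit kernel formula.

This article gives a shorter and more elementary proof of their theorem. We recall the problem, an example and the method in Sections 1.1–1.3 and state the theorem in Section 1.4. Sections 1.5 and 1.6 compare the proof with earlier work.

### 1.1. The operator learning problem

Let $\mathcal H_Q$ and $\mathcal H_K$ be RKHSs of continuous real functions on $\Omega\subset\mathbb R^{d_\Omega}$ and $D\subset\mathbb R^{d_D}$, with kernels $Q,K$ and norms $\|\cdot\|_Q,\|\cdot\|_K$. Given $n$ points $X^n$ in $\Omega$, $m$ points $Y^m$ in $D$, and invertible matrices $L_Q^n$ and $L_K^m$, define the measurements

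$$\phi^n(u)=L^n_Q\,u(X^n)\in\mathbb R^n,\qquad \varphi^m(v)=L^m_K\,v(Y^m)\in\mathbb R^m .$$

As in [4], the entries of each map are assumed linearly independent. Equivalently, the matrices $Q(X^n,X^n)$ and $K(Y^m,Y^m)$ are invertible.

**Problem 1.** Recover an operator $\mathcal G^\dagger:\mathcal H_Q\to\mathcal H_K$ from the vectors $U_i=\phi^n(u_i)$ and $V_i=\varphi^m(\mathcal G^\dagger(u_i))$ produced by training inputs $u_1,\dots,u_N$.

### 1.2. Running example

On $\Omega=D=[0,1]$, consider the equation $-(e^{u}v')'=1$ with $v(0)=v'(1)=0$. Its coefficient-to-solution map is

$$\mathcal G^\dagger(u)(y)=\int_0^y(1-x)\,e^{-u(x)}\,dx .$$

Take $Q(x,y)=K(x,y)=e^{-|x-y|}$, so that both RKHSs equal $H^1$ with an equivalent norm. The map $\mathcal G^\dagger$ is smooth from $C[0,1]$ to $H^1$, and each of its derivatives is bounded on bounded sets.

### 1.3. The kernel solution

The minimum-norm functions with prescribed measurements are

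$$\psi^n(U)=Q(\cdot,X^n)\,Q(X^n,X^n)^{-1}(L_Q^n)^{-1}U,\qquad 
\chi^m(V)=K(\cdot,Y^m)\,K(Y^m,Y^m)^{-1}(L_K^m)^{-1}V. \tag{1.1}$$

Choose a scalar kernel $S^n$ on $\mathbb R^n$ whose RKHS consists of continuous functions. Write $\mathbf U=(U_1,\dots,U_N)$, and let $\mathbf V_{\cdot,j}$ list the $j$-th entries of $V_1,\dots,V_N$. The approximant of [4] is

$$\bar{\mathcal G}^{m,n}_N=\chi^m\circ\bar f\circ\phi^n,\qquad 
\bar f_j=S^n(\cdot,\mathbf U)\,S^n(\mathbf U,\mathbf U)^{-1}\mathbf V_{\cdot,j}\quad(1\le j\le m). \tag{1.2}$$

### 1.4. Convergence guarantee

Fix $R>0$, and put $B=\{u\in\mathcal H_Q:\|u\|_Q\le R\}$ and $\Upsilon_n=\phi^n(B)$. The fill distance of a finite set $Z$ in a compact set $T\supset Z$ is $h(Z,T)=\max_{x\in T}\min_{z\in Z}|x-z|$. A *compact Lipschitz set* is the closure of a bounded open set with Lipschitz boundary.

**Theorem 1.1** (cf. [4, Theorems 1.1 and 3.4]). *Assume the following.*

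- **(A1)** *(Domains) $\Omega$ and $D$ are compact Lipschitz sets.*
- **(A2)** *(Kernels $Q,K$) $\mathcal H_Q\subset H^s(\Omega)$ and $\mathcal H_K\subset H^t(D)$ continuously, with $s>d_\Omega/2$ and $t>d_D/2$.*
- **(A3)** *(Collocation points) $h(X^n,\Omega)\to0$ and $h(Y^m,D)\to0$.*
- **(A4)** *(Operator) $\mathcal G^\dagger:H^{s'}(\Omega)\to\mathcal H_K$ is continuous for some $s'\in(0,s)$. Its restriction to $\mathcal H_Q$ has a bounded Fréchet derivative of each order on the interior of $B$.*
- **(A5)** *(Kernels $S^n$) The RKHS $\mathcal H_{S^n}$ of $S^n$ restricted to $\Upsilon_n$ satisfies $H^{r'}(\Upsilon_n)\subset\mathcal H_{S^n}\subset H^r(\Upsilon_n)$, where $r>n/2$ and $r'>0$ may depend on $n$.*
- **(A6)** *(Data) For each $n\ge n_0$, the inputs $u_i$ lie in $B$ and in the range of $\psi^n$, and $h(\mathbf U,\Upsilon_n)\to0$ as $N\to\infty$.*

*Then*

$$\lim_{n,m\to\infty}\ \lim_{N\to\infty}\ \sup_{u\in B}\big\|\mathcal G^\dagger(u)-\bar{\mathcal G}^{m,n}_N(u)\big\|_K=0. \tag{1.3}$$

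*In particular, the same holds in the norm of $H^{t'}(D)$ for every $t'\in(0,t]$.*

The hypotheses of either version of the theorem in [4] imply (A1)–(A6), and the conclusion there is the case $t'<t$. The running example satisfies (A1), (A2) and (A4) with $s=t=1$ and $s'=3/4$. In that case (1.3) is convergence in the energy norm.

*Remark 1.2.* The training inputs may depend on $n$, and (A6) has to be read in this way. Inputs confined to the range of $\psi^{n_0}$ span at most $n_0$ dimensions, so their measurements cannot fill $\Upsilon_n$ when $n>n_0$. None of the point sets needs to be nested. Repeated inputs are discarded, so the $U_i$ are distinct by (A6). The matrix $S^n(\mathbf U,\mathbf U)$ is then invertible, because $\mathcal H_{S^n}$ contains all polynomials by (A5).

### 1.5. Summary of contributions

1. **A proof without error estimates.** The proof in [4] applies the sampling inequality of [2] on each of $\Omega$, $D$ and $\Upsilon_n$. It combines the three estimates through a modulus of continuity and passes to the limit in the resulting bound. We replace these steps with one density argument and one weakly convergent subsequence. From Sobolev space theory we use only the embedding theorems of Morrey and Rellich.

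2. **A stronger conclusion.** Convergence holds in $\mathcal H_K$, and hence at the endpoint $t'=t$, where the factor $h(Y^m,D)^{t-t'}$ in the bound of [4] no longer decays. The proof also covers measurements other than point values (Section 3.2).

3. **The rates from the same lemma.** Appendix A rescales the density lemma to recover the quantitative bound [4, Theorem 3.3], again without quoting a sampling inequality. The proof of Theorem 1.1 does not use this appendix.

### 1.6. Review of relevant literature

**Kernel operator learning.** The method and the theorem are due to [4]. We keep three observations from that article: $\psi^n\circ\phi^n$ is a projection, the error can be split at the operator (3.1) below, and the chain rule places the discretized operator in $\mathcal H_{S^n}$. Kempf [10] and Weihs, Liao, Sun and Schaeffer [13] have since developed error bounds in other or more general settings. Both analyses use sampling inequalities, which are treated in [2, 6, 12].

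**Kernel interpolation.** It is known that kernel interpolants converge in the RKHS norm as the nodes become dense. Lemma 2.1 and its proof are essentially those of Iske [9, Theorem 2]. Albrecht and Iske [1] treat general functionals.

**Approximation by compactness.** Composing a continuous operator with finite-rank approximations of the identity is a standard step in universal approximation on compact sets; see Kovachki et al. [11] and Gödeke and Fernsel [7]. The corresponding idea for weakly continuous maps on bounded sets appears in Aron and Prolla [3]. Proposition 3.1 is an instance of it. Our contribution is to show that these two known principles suffice for the theorem of [4]. We prove both in the form needed.

### 1.7. Outline of the article

Section 2 proves the lemma on projections, and Section 3 deduces Theorem 1.1. Section 4 concludes. Appendix A contains the rates.

## 2. Optimal recovery as orthogonal projection

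Let $T\subset\mathbb R^d$ be a compact Lipschitz set. We use two textbook facts [8, Section 1.4].

- **Morrey.** If $\sigma>d/2$, then $H^\sigma(T)$ embeds continuously in the Hölder space $C^{0,\alpha}(T)$ for some $\alpha>0$.
- **Rellich.** If $0\le\sigma'<\sigma$, then $H^\sigma(T)$ embeds compactly in $H^{\sigma'}(T)$.

Let $\mathcal H\subset H^\sigma(T)$, with $\sigma>d/2$, be an RKHS of continuous functions with kernel $k$. Convergence in either space implies pointwise convergence, so the inclusion is continuous by the closed graph theorem.

Write $k_x=k(\cdot,x)$. For a finite set $Z\subset T$, let $P_Z$ be the orthogonal projection of $\mathcal H$ onto $\operatorname{span}\{k_z:z\in Z\}$. A function in $\mathcal H$ is orthogonal to this span exactly when it vanishes on $Z$. Therefore $P_Zg$ is the unique element of the span that agrees with $g$ on $Z$, that is, the kernel interpolant of $g$.

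**Lemma 2.1.** *If $h(Z_\ell,T)\to0$, then $P_{Z_\ell}g\to g$ in $\mathcal H$, and hence uniformly on $T$, for every $g\in\mathcal H$.*

*Proof.* Morrey's embedding gives $|\langle g,k_x-k_z\rangle|=|g(x)-g(z)|\le C|x-z|^\alpha\|g\|_{\mathcal H}$ for all $g$, so $\|k_x-k_z\|_{\mathcal H}\le C|x-z|^\alpha$. Thus

$$\|k_x-P_{Z_\ell}k_x\|_{\mathcal H}\le\min_{z\in Z_\ell}\|k_x-k_z\|_{\mathcal H}\le C\,h(Z_\ell,T)^\alpha\to0 .$$

The $k_x$ span a dense subspace and $\|P_{Z_\ell}\|\le1$, so the convergence extends to all of $\mathcal H$. It is uniform on $T$ by Morrey's embedding. ∎

## 3. Convergence analysis

Assume (A1)–(A6). By (1.1), the maps $P_n:=\psi^n\circ\phi^n$ and $\Pi_m:=\chi^m\circ\varphi^m$ are kernel interpolation at $X^n$ and $Y^m$. They are therefore orthogonal projections of $\mathcal H_Q$ and $\mathcal H_K$, and they converge strongly to the identity by Lemma 2.1. Put

$$f^\dagger:=\varphi^m\circ\mathcal G^\dagger\circ\psi^n,\qquad 
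\mathcal G^{m,n}:=\chi^m\circ f^\dagger\circ\phi^n=\Pi_m\circ\mathcal G^\dagger\circ P_n. \tag{3.1}$$

We first let the resolution grow.

**Proposition 3.1.** *As $n,m\to\infty$, $\ \sup_{u\in B}\|\mathcal G^\dagger(u)-\mathcal G^{m,n}(u)\|_K\to0$.*

*Proof.* Otherwise there are $\varepsilon>0$, indices $n_\ell,m_\ell\to\infty$ and points $w_\ell\in B$ with

$$\|\mathcal G^\dagger(w_\ell)-\Pi_{m_\ell}\mathcal G^\dagger(P_{n_\ell}w_\ell)\|_K\ge\varepsilon. \tag{3.2}$$

After passing to a subsequence, $w_\ell$ converges weakly in $\mathcal H_Q$ to some $w$. So does $P_{n_\ell}w_\ell$, because for every $g\in\mathcal H_Q$,

$$\langle P_{n_\ell}w_\ell,g\rangle_Q=\langle w_\ell,P_{n_\ell}g\rangle_Q\to\langle w,g\rangle_Q .$$

By (A2) and Rellich's theorem, both sequences converge to $w$ in the norm of $H^{s'}(\Omega)$. By (A4), both $\mathcal G^\dagger(w_\ell)$ and $\mathcal G^\dagger(P_{n_\ell}w_\ell)$ converge in $\mathcal H_K$ to $v:=\mathcal G^\dagger(w)$. Hence

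$$\|\Pi_{m_\ell}\mathcal G^\dagger(P_{n_\ell}w_\ell)-v\|_K\le\|\mathcal G^\dagger(P_{n_\ell}w_\ell)-v\|_K+\|\Pi_{m_\ell}v-v\|_K\to0 .$$

Both terms in (3.2) thus tend to $v$, a contradiction. ∎

Next we fix the resolution and let the amount of data grow.

**Proposition 3.2.** *Fix $n\ge n_0$ and $m$. As $N\to\infty$, $\ \sup_{u\in B}\|\bar{\mathcal G}^{m,n}_N(u)-\mathcal G^{m,n}(u)\|_K\to0$.*

*Proof.* Since $\phi^n\circ\psi^n$ is the identity and $\|P_n\|\le1$, we have $\Upsilon_n=\{U\in\mathbb R^n:\|\psi^n(U)\|_Q\le R\}$. The linear map $\psi^n$ is injective, so $\Upsilon_n$ is a solid ellipsoid, and in particular a compact Lipschitz set.

By (A4) and the chain rule, $f^\dagger$ is continuous on $\Upsilon_n$ and has bounded derivatives of each order in its interior. Therefore $f^\dagger_j\in H^{r'}(\Upsilon_n)\subset\mathcal H_{S^n}$ for each $j$.

By (A6) we have $P_nu_i=u_i$, so $f^\dagger(U_i)=\varphi^m(\mathcal G^\dagger(u_i))=V_i$. On $\Upsilon_n$, the function $\bar f_j$ in (1.2) is thus the kernel interpolant $P_{\mathbf U}f^\dagger_j$. Lemma 2.1 shows that $\bar f\to f^\dagger$ uniformly on $\Upsilon_n=\phi^n(B)$. Applying the bounded linear map $\chi^m$ gives the claim. ∎

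### 3.1. Convergence theorem

*Proof of Theorem 1.1.* By Proposition 3.2 and the triangle inequality, the inner limit in (1.3) exists for $n\ge n_0$ and equals $\sup_{u\in B}\|\mathcal G^\dagger(u)-\mathcal G^{m,n}(u)\|_K$. This tends to zero by Proposition 3.1. The last assertion follows from the continuous embeddings $\mathcal H_K\subset H^t(D)\subset H^{t'}(D)$. ∎

### 3.2. The effect of the choice of measurements

Point evaluations were used only to show that $P_n$ and $\Pi_m$ are orthogonal projections converging strongly to the identity.

Suppose instead that $\phi^n=(\phi_1,\dots,\phi_n)$, where $\phi_1,\phi_2,\dots$ are linearly independent bounded linear functionals that together separate the elements of $\mathcal H_Q$. Let $\psi^n$ be minimum-norm recovery. Then $\psi^n\circ\phi^n$ is the orthogonal projection onto the span of the first $n$ Riesz representers. These spans increase and have dense union, so the projections converge strongly to the identity.

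The same applies to $\varphi^m$. With this assumption in place of (A3), Theorem 1.1 holds with the same proof.

## 4. Conclusions

The convergence theorem of [4] follows from strong convergence of orthogonal projections and weak compactness of the ball. The proof also separates the two halves of (A4). Continuity in a weaker norm governs the limit in the resolution, while smoothness serves only to place $f^\dagger_j$ in $\mathcal H_{S^n}$. As in [4], the limit in $N$ is taken first and the training inputs lie in the range of $\psi^n$. We have not removed either restriction.

## Appendix A. Error bounds by rescaling

The following estimate is known [2, 12], and the method of localizing and rescaling goes back to Duchon [6]. We derive it from Lemma 2.1 and two further textbook properties of a compact Lipschitz set $T\subset\mathbb R^d$ [8, Chapter 1].

- **Cone property.** There is a closed truncated convex cone $\mathcal C$ in the unit ball, with vertex $0$ and nonempty interior, such that each $x\in T$ satisfies $x+O_x\mathcal C\subset T$ for some orthogonal matrix $O_x$.
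- **Interpolation inequality.** For $0\le\sigma'<\sigma$, we have $\|e\|_{H^{\sigma'}(T)}\le C\|e\|_{L^2(T)}^{1-\sigma'/\sigma}\|e\|_{H^\sigma(T)}^{\sigma'/\sigma}$.

**Lemma A.1.** *Let $\sigma>d/2$ and $0\le\sigma'<\sigma$. There are $\eta,C>0$, depending only on $T,\sigma,\sigma'$, with the following property. If $e\in H^\sigma(T)$ vanishes on a finite set $Z\subset T$ with $h:=h(Z,T)\le\eta$, then*

$$\sup_T|e|\le Ch^{\sigma-d/2}\|e\|_{H^\sigma(T)},\qquad \|e\|_{H^{\sigma'}(T)}\le Ch^{\sigma-\sigma'}\|e\|_{H^\sigma(T)} .$$

*Proof.* Put $p=\lceil\sigma\rceil-1$ and use the norm $\|g\|_{H^\sigma(A)}^2=\|g\|_{H^p(A)}^2+|g|_{\sigma,A}^2$. Here

$$|g|_{\sigma,A}^2=\int_A|\nabla^\sigma g|^2\quad\text{if }\sigma\in\mathbb N,\qquad 
|g|_{\sigma,A}^2=\int_A\int_A\frac{|\nabla^pg(y)-\nabla^pg(z)|^2}{|y-z|^{d+2(\sigma-p)}}\,dy\,dz\quad\text{otherwise}.$$

Tensors carry the Euclidean norm, so these seminorms are invariant under orthogonal changes of variables.

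*Step 1: the fixed cone.* We claim that there is $\delta\in(0,1)$ such that

$$|g(0)|\le|g|_{\sigma,\mathcal C} \tag{A.1}$$

whenever $g\in H^\sigma(\mathcal C)$ vanishes on a finite subset of $\mathcal C$ with fill distance at most $\delta$.

If not, there are unit vectors $g_\ell\in H^\sigma(\mathcal C)$ that vanish on sets $Z_\ell$ with $h(Z_\ell,\mathcal C)\to0$ and satisfy $|g_\ell|_{\sigma,\mathcal C}<|g_\ell(0)|$. Lemma 2.1, applied to the RKHS $H^\sigma(\mathcal C)$, gives $\langle g_\ell,g\rangle=\langle g_\ell,g-P_{Z_\ell}g\rangle\to0$ for every $g$. Thus $g_\ell\to0$ weakly. It follows that $g_\ell(0)\to0$, hence $|g_\ell|_{\sigma,\mathcal C}\to0$, and Rellich's theorem gives $\|g_\ell\|_{H^p(\mathcal C)}\to0$. This contradicts $\|g_\ell\|_{H^\sigma(\mathcal C)}=1$.

*Step 2: rescaling.* Fix a closed ball $b\subset\mathcal C$. For $y\in\mathcal C$, the ball $b_y=(1-\delta/2)y+(\delta/2)b$ lies in $\mathcal C$, and all its points are within distance $\delta$ of $y$. Its radius does not depend on $y$; call it $\eta$.

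Put $\rho=h/\eta\le1$ and fix $x\in T$. The map $y\mapsto x+\rho O_xy$ sends $\mathcal C$ into $T$. It sends each $b_y$ to a closed ball of radius $h$ centered in $T$, which must meet $Z$. Hence (A.1) applies to $g(y)=e(x+\rho O_xy)$, and a change of variables gives

$$|e(x)|^2\le\rho^{2\sigma-d}\,|e|^2_{\sigma,T_x},\qquad T_x:=\{y\in T:|y-x|\le\rho\}.$$

This proves the first bound. Now integrate over $x\in T$. A given point, or pair of points, lies in $T_x$ only for a set of $x$ of measure at most $(2\rho)^d$. Fubini's theorem therefore gives $\|e\|_{L^2(T)}^2\le2^d\rho^{2\sigma}|e|_{\sigma,T}^2$. The interpolation inequality yields the second bound. ∎

Write $h_X=h(X^n,\Omega)$, $h_Y=h(Y^m,D)$ and $h_\Upsilon=h(\mathbf U,\Upsilon_n)$. Let $\|\chi^m\|$ denote the operator norm from $\mathbb R^m$ to $\mathcal H_K$.

**Theorem A.2** (cf. [4, Theorem 3.3]). *Assume (A1), (A2) and the following.*

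- *For some $s'\in[0,s)$ and some nondecreasing $\omega$, we have $\|\mathcal G^\dagger(u)-\mathcal G^\dagger(w)\|_K\le\omega(\|u-w\|_{H^{s'}(\Omega)})$ for all $u,w\in B$.*
- *The inputs satisfy $u_i=P_nu_i\in B$.*
- *For each $j$, $f_j^\dagger\in\mathcal H_{S^n}\subset H^r(\Upsilon_n)$, where $r>n/2$.*

*Let $0<t'<t$. If $h_X$, $h_Y$ and $h_\Upsilon$ are below the thresholds of Lemma A.1 for their respective domains, then for all $u\in B$,*

$$\begin{aligned}\|\mathcal G^\dagger(u)-\bar{\mathcal G}^{m,n}_N(u)\|_{H^{t'}(D)}\le{}& C_D\,\omega\big(C_\Omega h_X^{s-s'}R\big)+C_Dh_Y^{t-t'}\big(\|\mathcal G^\dagger(0)\|_K+\omega(C_\Omega R)\big)\\&+\sqrt m\,C_DC_\Upsilon\|\chi^m\|\,h_\Upsilon^{r-n/2}\max_j\|f_j^\dagger\|_{\mathcal H_{S^n}}.\end{aligned}$$

*The constants $C_\Omega$ and $C_D$ do not depend on $n,m,N$ or $u$, and $C_\Upsilon$ depends only on $\Upsilon_n$, $S^n$ and $r$.*

*Proof.* By (3.1),

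$$\mathcal G^\dagger(u)-\bar{\mathcal G}^{m,n}_N(u)=\Pi_m\big(\mathcal G^\dagger(u)-\mathcal G^\dagger(P_nu)\big)+(I-\Pi_m)\mathcal G^\dagger(u)+\chi^m\big((f^\dagger-\bar f)(\phi^n(u))\big).$$

As in Proposition 3.2, $\bar f_j=P_{\mathbf U}f^\dagger_j$. A residual $g-P_Zg$ vanishes on $Z$, and its RKHS norm is at most that of $g$. Lemma A.1 therefore gives, for $u\in B$ and $v\in\mathcal H_K$,

$$\|u-P_nu\|_{H^{s'}}\le C_\Omega h_X^{s-s'}R,\qquad \|(I-\Pi_m)v\|_{H^{t'}}\le C_Dh_Y^{t-t'}\|v\|_K,\qquad \sup_{\Upsilon_n}|f^\dagger_j-\bar f_j|\le C_\Upsilon h_\Upsilon^{r-n/2}\|f^\dagger_j\|_{\mathcal H_{S^n}}.$$

Enlarge $C_\Omega$ and $C_D$ so that $\|\cdot\|_{H^{s'}}\le C_\Omega\|\cdot\|_Q$ and $\|\cdot\|_{H^{t'}}\le C_D\|\cdot\|_K$. The three estimates then bound the three terms in order, since $\|\Pi_m\|\le1$ and $\|\mathcal G^\dagger(u)\|_K\le\|\mathcal G^\dagger(0)\|_K+\omega(C_\Omega R)$. ∎

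The bound in [4] has $h_\Upsilon^{r-q}$, with $n/2<q<r$, in its last term. It follows from Theorem A.2 because $h_\Upsilon\le\eta<1$.
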